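# Unbiased Khatri-Rao Regression and CP Decomposition with Optimal Sample Size at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Each step of alternating least-squares (ALS) for CP decomposition is a regression on a Khatri-Rao product. For $N$ factors with $R$ columns, Khatri-Rao volume sampling (KRVS) uses $O(R^N(\log(R/\delta)+1/(\epsilon\delta)))$ rows to give an unbiased solution that has $(1+\epsilon)$ relative error with probability $1-\delta$. Known tools replace $R^N$ by $R$, but the known unbiased estimators keep the factor $1/\delta$. This work proposes Khatri-Rao multilevel trimming (KRMT), which meets both guarantees of KRVS with $O(R\log(1/\delta)/\epsilon)$ rows. If the expected loss must also be within $1+\epsilon$ of the optimum, KRMT reads $O(R\log(1/\delta)/(\epsilon\sqrt\delta))$ rows on average. For these and all other bounds on the expected loss, its sample size is shown to be optimal, up to absolute constants, among estimators that select rows without looking at the responses. The Khatri-Rao product is never formed, and the guarantees carry over to ALS.

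## 1 Introduction

The CP decomposition writes a tensor as a sum of $R$ rank-one terms and is a standard tool for multi-way data (Kolda & Bader, 2009). It is usually fitted by ALS, which updates one factor matrix at a time. The design matrix of an update is the Khatri-Rao product of the other factors. Its height is exponential in the number of modes, which has motivated solvers that sample a few of its rows (Cheng et al., 2016; Larsen & Kolda, 2022; Malik, 2022; Bharadwaj et al., 2023).

Leverage score sampling gives biased solutions, and averaging across compute nodes does not remove bias. Anonymous (n.d.) proposed KRVS for this reason. Theorems 4 and 6 of that paper state that the KRVS solution is unbiased, and that it has $(1+\epsilon)$ relative error with probability $1-\delta$ once the sample size is
$$K\ge R^N\max\{C\log(R/\delta),\,1/(\epsilon\delta)\}.$$
Leveraged volume sampling (Dereziński et al., 2018) improves this to $O(R\log(R/\delta)+R/(\epsilon\delta))$. The remaining factor $1/\delta$ is expensive in ALS, where a guarantee for a whole run needs a small failure probability in each of many updates. A median of repeated solutions has logarithmic dependence on $1/\delta$, but it is biased.

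This work determines the sample size needed for unbiasedness and high confidence together. The contributions are as follows.

1. **Khatri-Rao multilevel trimming (KRMT).** This estimator is exactly unbiased and has $(1+\epsilon)$ relative error with probability $1-\delta$, using $O(R\log(1/\delta)/\epsilon)$ rows. It can also meet any prescribed bound $1+v$ on the expected relative loss. For $v=\epsilon$ it reads $O(R\log(1/\delta)/(\epsilon\sqrt\delta))$ rows on average (Theorem 4).
2. **Matching lower bounds.** For all $R,\epsilon,\delta,v$, this sample size is optimal among nonadaptive estimators. Adaptive row selection can save at most a factor $O(\log(1/\delta))$ (Theorem 7).
3. **Separation from earlier designs.** Every estimator that is linear in the responses needs $\Omega(R/(\epsilon\delta))$ rows. For $v=\epsilon$, so does every unbiased estimator with a fixed sample size (Proposition 8).
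4. **CP decomposition.** The resulting ALS algorithm has unbiased updates that are accurate simultaneously over the whole run (Theorem 9).

Section 2 fixes the problem and Section 3 discusses earlier work. Section 4 contains KRMT, its analysis and the lower bounds. Section 5 treats CP decomposition, and Section 6 concludes.

## 2 Background

**Notations:** The Kronecker, Khatri-Rao and Hadamard products are written $\otimes$, $\odot$ and $\diamond$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\dagger$ is the pseudo-inverse. For an event $\mathcal E$, $\mathbb E[Z;\mathcal E]$ means $\mathbb E[Z1_{\mathcal E}]$. Constants in $O$, $\Omega$ and $\asymp$ are absolute. Runtimes count real arithmetic operations.

### 2.1 Review of CP decomposition

Let $\mathcal T$ be a tensor with $N$ modes, each of size $P$, and let $T_{(n)}$ be its mode $n$ matricization. The ALS update of the $n$th factor minimizes
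$$\big\|\big(\odot_{m\ne n}A^{(m)}\big)A^{(n)\mathrm T}-T_{(n)}^{\mathrm T}\big\|^2 \tag{1}$$
over $A^{(n)}\in\mathbb R^{P\times R}$, with the factors ordered to match the matricization. One row of this problem corresponds to one fiber of $\mathcal T$.

### 2.2 Fast Khatri-Rao Product Regression

Let $X=\odot_{n=1}^N A^{(n)}\ne0$, where $A^{(n)}\in\mathbb R^{I_n\times R}$ and $I_n\ge2$, and put $I=\prod_n I_n$. Each row of $X$ is a Hadamard product of one row from each factor. For responses $Y\in\mathbb R^{I\times P}$, define
$$L(W)=\|XW-Y\|^2,\qquad W^*=X^\dagger Y,\qquad L^*=L(W^*).$$

**Definition 1 (Estimator).** An *estimator* is a randomized algorithm that knows $X$, reads some rows of $Y$, and returns $\hat W$. Its *sample size* $K$ is the supremum over $Y$ of the expected number of rows read. It is *nonadaptive* if the set of rows read depends only on $X$ and the random seed.

**Definition 2 (Accuracy).** Let $\epsilon\in(0,1]$, $\delta\in(0,1/64]$ and $v\in(0,\infty]$. An estimator is *$(\epsilon,\delta,v)$-accurate* if, for every $Y$,

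- (a) $\Pr[L(\hat W)>(1+\epsilon)L^*]\le\delta$;
- (b) $\mathbb E\hat W=W^*$;
- (c) $\mathbb E L(\hat W)\le(1+v)L^*$.

For $v=\infty$, condition (c) is dropped.

The guarantees of KRVS are the case $v=\infty$. The parameter $v$ governs model averaging: by (b) and (c), the mean of $B$ independent solutions has expected loss at most $(1+v/B)L^*$.

Throughout, $\ell=\ln(1/\delta)$, $\rho=v/(\epsilon\delta)$, and
$$\Phi=\frac{\ell}{\epsilon}+\frac1v+\min\left\{\frac1{\epsilon\delta},\ \frac{\ell}{v}+\frac{\ln(2+\rho)}{\sqrt{\epsilon\delta v}}\right\}, \tag{2}$$
with $\Phi=\ell/\epsilon$ for $v=\infty$. The optimal nonadaptive sample size will be shown to be $\Theta(R\Phi)$. Since $\sqrt{\epsilon\delta v}=\epsilon\delta\sqrt\rho$ and $\ln(2+\rho)/\sqrt\rho$ is decreasing,
$$\Phi\asymp\begin{cases}1/v,&\rho\le1,\\ 1/(\epsilon\delta),&1\le\rho\le\ell,\\ \ell/v+\ln(2+\rho)/\sqrt{\epsilon\delta v},&\ell\le\rho\le\delta^{-2},\\ \ell/\epsilon,&\rho\ge\delta^{-2}.\end{cases} \tag{3}$$

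It is convenient to use orthonormal coordinates. The Gram matrix $X^{\mathrm T}X=\diamond_n A^{(n)\mathrm T}A^{(n)}$ is computable from the factors. Let $d\le R$ be its rank, and choose $F\in\mathbb R^{R\times d}$ with $FF^{\mathrm T}=(X^{\mathrm T}X)^\dagger$. Then $U=XF$ has orthonormal columns. With $V^*=U^{\mathrm T}Y$,
$$W^*=FV^*,\qquad L(FV)=L^*+\|V-V^*\|^2. \tag{4}$$
It therefore suffices to estimate $V^*$. The rows of $U$ and $Y$ are written $u_i^{\mathrm T}$ and $y_i^{\mathrm T}$.

## 3 Related Works

**Implicit sampling:** Cheng et al. (2016) and Larsen & Kolda (2022) sample each factor by its own leverage scores. KRVS adds a determinantal rejection step, which removes the bias. The sample sizes of these methods are exponential in $N$.

**Recursive/binary tree based methods:** Malik (2022) avoids the exponential dependence, and Bharadwaj et al. (2023) sample from the exact leverage scores of $X$. Their sampler can supply the proposals for leveraged volume sampling (Dereziński et al., 2018), which then gives (a) and (b).

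**Unbiased and high-confidence regression:** Dereziński et al. (2022) obtain (b) and (c) from $O(R\log R+R/v)$ rows. Chen & Price (2019) obtain (a) at constant $\delta$ from $O(R/\epsilon)$ rows, with bias. Musco et al. (2022) reach polylogarithmic dependence on $1/\delta$ by boosting, with no unbiasedness guarantee. They also show that solving a single sampled least-squares problem forces a factor $1/\delta$.

**Debiasing:** Drawing one term of a telescoping sum at random is due to McLeish (2011) and Rhee & Glynn (2015). Blanchet et al. (2019) form such terms by comparing a sample with its two halves. Trimming is classical in robust mean estimation (Lugosi & Mendelson, 2019). The closest trade-off is that of Kamath et al. (2023) between bias, variance and differential privacy. They cancel clipping bias with a rare, heavily reweighted correction, and prove lower bounds using two-point distributions. Both ideas are used here. The case $v=\infty$ of Theorem 4 needs only a median and such a correction. The multilevel construction is what attains the optimal rate for the intermediate values of $v$.

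**Baselines comparison with this work:** Table 1 lists the sample sizes. All of its baselines are nonadaptive and linear in $Y$. By Proposition 8, no change of sampling distribution or weights can remove their term $R/(\epsilon\delta)$.

| Approach | Sample size, up to constants | Guarantees |
|---|---|---|
| Implicit leverage scores (Larsen & Kolda, 2022) | $R^N\log(R/\delta)+R^N/(\epsilon\delta)$ | (a) |
| KRVS (Anonymous, n.d.) | $R^N\log(R/\delta)+R^N/(\epsilon\delta)$ | (a), (b) |
| Exact leverage scores (Bharadwaj et al., 2023) | $R\log(R/\delta)+R/(\epsilon\delta)$ | (a) |
| Leveraged volume sampling (Dereziński et al., 2018) | $R\log(R/\delta)+R/(\epsilon\delta)$ | (a), (b) |
| **KRMT**, $v=\infty$ | $R\log(1/\delta)/\epsilon$ | (a), (b) |
| **KRMT**, $v=\epsilon$ | $R\log(1/\delta)/(\epsilon\sqrt\delta)$, on average | (a), (b), (c) |

Table 1: Sample sizes for regression on a Khatri-Rao product of $N$ factors.

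## 4 Khatri-Rao Multilevel Trimming (KRMT)

Section 4.1 collects known tools, and Section 4.2 contains the new results.

### 4.1 Review of sampling and boosting tools

No novelty is claimed in this subsection. Proofs are included to establish the exact forms needed. The first lemma is a simple version of the tree sampler of Bharadwaj et al. (2023).

**Lemma 1.** *After $O(R^2\sum_nI_n+R^3)$ preprocessing, the following holds for every positive definite $Q\in\mathbb R^{d\times d}$. With $O(R^3)$ setup time, indices $i$ can be drawn with probability proportional to $u_i^{\mathrm T}Qu_i$, and $u_i$ computed, in time $O(R^2\log I)$ each.*

*Proof.* For each factor, build a balanced binary tree on its rows and store at each node the Gram matrix of the rows below it. Also store $G_{>n}=\diamond_{m>n}A^{(m)\mathrm T}A^{(m)}$, where an empty product is the all-ones matrix.

Suppose rows of the first $n-1$ factors have been chosen, with Hadamard product $h$. Consider a node of tree $n$ with Gram matrix $G$. The total weight of all completions passing through it is
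$$\langle FQF^{\mathrm T},\,hh^{\mathrm T}\diamond G\diamond G_{>n}\rangle,$$
which takes $O(R^2)$ time to evaluate. Descend the $N$ trees in turn, choosing each child in proportion to its weight. The total depth is $O(\log I)$. □

The next lemma uses the randomized barrier method of Chkifa & Dolbeault (2023), which builds on Batson et al. (2012).

**Lemma 2 (Pilot solution).** *There is a nonadaptive estimator $V_0$ that reads at most $4d$ rows and has $\mathbb E\|V_0-V^*\|^2\le4L^*$. After preprocessing, its expected runtime is $O(R^4+R^3\log I+R^2P)$.*

*Proof.* Maintain $B\succ0$ with $\operatorname{tr}B^{-1}=1$, starting at $B=d\,\mathrm{Id}$. In particular $B\succeq\mathrm{Id}$. In each step set
$$Z=(B-\tfrac12\mathrm{Id})^{-1},\qquad\theta=\operatorname{tr}Z-1>0,\qquad g_i=u_i^{\mathrm T}Z^2u_i/\theta-u_i^{\mathrm T}Zu_i .$$
Draw $i$ with probability proportional to $\max\{g_i,0\}$, and replace $B$ by $Z^{-1}+u_iu_i^{\mathrm T}/g_i$. By the Sherman–Morrison formula, the new inverse has trace $\operatorname{tr}Z-\theta=1$.

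The identity $Z-B^{-1}=\frac12ZB^{-1}$ gives $\operatorname{tr}(ZB^{-1})=2\theta$. Cauchy–Schwarz then gives $\operatorname{tr}(Z^2B^{-1})\ge4\theta^2$, so $\operatorname{tr}Z^2\ge2\theta+2\theta^2=2\theta\operatorname{tr}Z$. Hence
$$\sum_ig_i=\frac{\operatorname{tr}Z^2}{\theta}-\operatorname{tr}Z\ge\frac{\operatorname{tr}Z^2}{2\theta}\ge1. \tag{5}$$
The draw is thus well defined. It can be made by rejection from Lemma 1 with $Q=Z^2$, and (5) shows that the acceptance probability is at least $1/2$.

After $4d$ steps, $B\succ0$ implies that the sum of the chosen matrices $u_iu_i^{\mathrm T}/g_i$ dominates $d\,\mathrm{Id}$. Let $V_0$ be the least-squares solution on the chosen rows with weights $1/g_i$. Then $d\|V_0-V^*\|^2$ is at most the sum, over the steps, of $\|y_i^{\mathrm T}-u_i^{\mathrm T}V^*\|^2/g_i$. By (5), each term has conditional expectation at most $L^*$. A step takes expected time $O(R^3+R^2\log I)$, and the final solve takes $O(R^3+R^2P)$. □

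For $C\in\mathbb R^{d\times P}$ and $s\in(0,1]$, let $\mathrm{Corr}(C,s)$ be the average of $\lceil d/s\rceil$ independent copies of
$$\frac{d}{\|u_i\|^2}\,u_i(y_i^{\mathrm T}-u_i^{\mathrm T}C),\qquad\Pr[i]=\frac{\|u_i\|^2}{d}.$$
One copy has mean $V^*-C$ and second moment at most $d\|Y-UC\|^2$. Consequently $\eta=\mathrm{Corr}(C,s)$ satisfies
$$\mathbb E\eta=V^*-C,\qquad\mathbb E\|\eta-\mathbb E\eta\|^2\le s\,(L^*+\|C-V^*\|^2). \tag{6}$$

Set $\mathrm{Lin}(s)=V_0+\mathrm{Corr}(V_0,s/5)$. This is the usual two-stage control variate estimator (see, e.g., Nakatsukasa, 2018). By Lemma 2 and (6), it reads $O(R/s)$ rows, is unbiased, and has mean squared error at most $sL^*$.

The last tool is the metric median of Nemirovsky & Yudin (1983); see also Hsu & Sabato (2016).

**Lemma 3.** *There is a nonadaptive estimator $C=\mathrm{Med}(s)$ that always reads $O(R\ell/s)$ rows and satisfies*
$$\mathbb E\|C-V^*\|^2\le sL^*,\qquad\Pr[\|C-V^*\|^2>sL^*]\le\delta/4 .$$

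*Proof.* Let $h=\lceil\log_2(4/\delta)\rceil$ and take $2h-1$ independent copies of $\mathrm{Lin}(s/72)$. Among the balls that are centered at a copy and contain at least $h$ copies, find a smallest one and return its center $C$.

Let $D$ be the $h$th smallest distance from a copy to $V^*$. The selected ball has radius at most $2D$ and contains a copy within $D$ of $V^*$. Thus $\|C-V^*\|\le3D$. At least $h$ of the distances are at least $D$, so $\mathbb ED^2\le2sL^*/72$. Markov's inequality and independence give
$$\Pr[9D^2>sL^*]\le\binom{2h-1}{h}8^{-h}\le2^{-h}\le\delta/4.\qquad\square$$

### 4.2 Our Contribution

#### 4.2.1 Sampling Algorithm for Khatri-Rao Product Regression

The median $C$ is reliable but biased. Adding $\mathrm{Corr}(C,s)$ removes the bias but brings back heavy tails. KRMT instead splits the mean of this correction into contributions from increasingly rare large values, and estimates one randomly chosen contribution. Because $L^*$ is unknown, large values are identified by their ranks.

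**Definition 3 (Trimmed sums).** Let $\eta$ be a random matrix, and let $k\ge1$ and $j\ge0$ be integers. Draw $k2^j$ independent copies of $\eta$ and rank them by norm, breaking ties by position.

- $\Gamma_j(\eta,k)$ is the sum of the $k$ largest copies, divided by $k2^j$.
- For $j\ge1$, take the $k$ largest copies from each half of the list, and discard the $k$ largest of these $2k$. Then $\Delta_j(\eta,k)$ is the sum of the remaining $k$, divided by $k2^j$.

---

**Algorithm 1: Khatri-Rao Multilevel Trimming (KRMT)**

**Data:** Factors $A^{(n)}$, row access to $Y$, parameters $\epsilon,\delta,v$.

**Result:** Estimate $\hat W$.

1. If $\rho\le\ell$, return $F\cdot\mathrm{Lin}(\min\{v,\epsilon\delta\})$. Otherwise replace $v$ by $\min\{v,\epsilon/\delta\}$ and update $\rho$.
2. Set
$$\gamma=\min\{\epsilon,v\},\quad a=\sqrt{\gamma/\epsilon},\quad s=\frac{\gamma}{6000},\quad k=\lceil2\ln(2+\rho)\rceil,\quad J=\Big\lceil\log_2\frac{\gamma}{v\delta}\Big\rceil .$$
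Let $J_0$ be the largest $j\in\{1,\dots,J\}$ with $a^42^j\le\delta$, or $0$ if there is none.
3. Compute $C=\mathrm{Med}(s)$.
4. Independently draw a level $j\in\{0,\dots,J+1\}$ with probabilities
$$\pi_j=\tfrac18\max\{2^{-j},a2^{-j/2}\}\quad(1\le j\le J),\qquad\pi_{J+1}=\delta/2,$$
giving the remaining probability to level $0$.
5. With $C$ fixed, let $\eta$ have the law of $\mathrm{Corr}(C,s)$ and $\eta'$ the law of $\Gamma_{J_0}(\eta,1)$. For the drawn level only, generate
$$D_j=\begin{cases}0,&j=0,\\ \Delta_j(\eta,1),&1\le j\le J_0,\\ \Delta_{j-J_0}(\eta',k),&J_0<j\le J,\\ \Gamma_{J-J_0}(\eta',k),&j=J+1.\end{cases}$$
6. Return $\hat W=F\hat V$, where $\hat V=C+D_j/\pi_j$.

---

Step 1 ensures $J\ge0$. The probabilities are valid because $a\le1$ gives $\sum_{j=1}^J\pi_j<1/2$.

#### 4.2.2 Concentration and Runtime Analysis

**Theorem 4 (Relative Error and Unbiasedness-KRMT).** *For every Khatri-Rao product $X$, Algorithm 1 is nonadaptive and $(\epsilon,\delta,v)$-accurate, with sample size $O(R\Phi)$. In particular:*

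1. *For $v=\infty$, every run reads $O(R\log(1/\delta)/\epsilon)$ rows.*
2. *For $v=\epsilon$, the sample size is $O(R\log(1/\delta)/(\epsilon\sqrt\delta))$.*

The proof rests on the fact that $\Delta_j$ contains none of the $k$ largest copies. This gives it light tails. It also lets all levels share a single variance budget, with no loss for the number of levels.

**Lemma 5.** *Suppose $\mathbb E\|\eta\|^2\le\sigma^2$. Then $\Gamma_j=\Gamma_j(\eta,k)$ and $\Delta_j=\Delta_j(\eta,k)$ satisfy:*

1. $\mathbb E\eta=\sum_{j=1}^J\mathbb E\Delta_j+\mathbb E\Gamma_J$ *for every $J\ge0$;*
2. $\mathbb E\|\Gamma_j\|^2\le2^{-j}\sigma^2$;
3. $\Pr[\|\Delta_j\|^2>z]\le(e\,2^{-j}\sigma^2/z)^{k+1}$ *for every $z>0$;*
4. $\sum_{j\ge1}2^j\,\mathbb E\|\Delta_j\|^2\le11\sigma^2$.

*Proof.* Each of the $k$ largest copies overall is among the $k$ largest in its half. Hence
$$\Delta_j=\tfrac12(\Gamma'_{j-1}+\Gamma''_{j-1})-\Gamma_j,$$
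where the primed sums are computed on the two halves. Since $\mathbb E\Gamma_0=\mathbb E\eta$, part 1 follows by telescoping.

By Cauchy–Schwarz, $\|\Gamma_j\|^2$ is at most $k/(k2^j)^2$ times the sum of the squared norms of all $k2^j$ copies. This gives part 2.

Let $\zeta_j$ be the $(k+1)$th largest norm, so that $\|\Delta_j\|\le2^{-j}\zeta_j$. With $q(t)=\Pr[\|\eta\|^2>t]$,
$$\Pr[\zeta_j^2>t]\le\binom{k2^j}{k+1}q(t)^{k+1}\le\big(e\,2^jq(t)\big)^{k+1}. \tag{7}$$
Taking $t=4^jz$ and using $q(t)\le\sigma^2/t$ proves part 3.

For $b\ge0$, splitting the sum at $2^jb=1$ shows that $\sum_{j\ge1}\min\{2^{-j},2^jb^2\}\le4b$. Since $k+1\ge2$, (7) gives
$$\sum_{j\ge1}2^j\mathbb E\|\Delta_j\|^2\le\int_0^\infty\sum_{j\ge1}2^{-j}\min\{1,(e2^jq(t))^2\}\,dt\le4e\int_0^\infty q(t)\,dt\le11\sigma^2.\qquad\square$$

**Proof of Theorem 4.** The level and all sampled indices are drawn without reference to $Y$, so the algorithm is nonadaptive. If $\rho\le\ell$, the theorem follows from the properties of $\mathrm{Lin}$, Markov's inequality and (3).

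Otherwise, decreasing $v$ in Step 1 strengthens (c), and by (3) it changes $\Phi$ by at most a constant factor. Assume therefore that $\ell<\rho\le\delta^{-2}$. When $L^*=0$ the output is exact, so the accuracy analysis may assume $L^*>0$.

Put $\sigma^2=sL^*+2\|C-V^*\|^2$. By (6), $\mathbb E[\|\eta\|^2\mid C]\le\sigma^2$. Part 2 of Lemma 5 then gives $\mathbb E[\|\eta'\|^2\mid C]\le2^{-J_0}\sigma^2$. Let $k_j=1$ for $j\le J_0$ and $k_j=k$ otherwise. Applying Lemma 5 to $(\eta,1)$ and to $(\eta',k)$ yields, conditionally on $C$,
$$\sum_{j=1}^{J+1}\mathbb ED_j=V^*-C,\qquad\sum_{j=1}^J2^j\mathbb E\|D_j\|^2\le22\sigma^2,\qquad\mathbb E\|D_{J+1}\|^2\le2^{-J}\sigma^2, \tag{8}$$
$$\Pr[\|D_j\|^2>z]\le(e\,2^{-j}\sigma^2/z)^{k_j+1}\qquad(1\le j\le J). \tag{9}$$

*Unbiasedness.* The first identity in (8) says that $\mathbb E[\hat V\mid C]=V^*$. This proves (b).

*Expected loss.* A variance is at most the corresponding second moment. Using $\pi_j\ge2^{-j}/8$ for $1\le j\le J$, and $2^{-J}\le v\delta/\gamma$,
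$$\mathbb E[\|\hat V-V^*\|^2\mid C]\le\sum_{j=1}^{J+1}\frac{\mathbb E[\|D_j\|^2\mid C]}{\pi_j}\le\Big(176+\frac{2v}{\gamma}\Big)\sigma^2\le\frac{178\,v}{\gamma}\sigma^2 .$$
Lemma 3 gives $\mathbb E\sigma^2\le3sL^*=\gamma L^*/2000$. With (4), this proves (c).

*Relative error.* Except with probability $\delta/4$, we have $\|C-V^*\|^2\le sL^*$. Fix such a $C$. Then $\sigma^2\le3sL^*$ and $\|C-V^*\|\le\frac12\sqrt{\epsilon L^*}$. Level $0$ therefore succeeds, and a level $1\le j\le J$ can fail only if $\|D_j\|^2>\pi_j^2\epsilon L^*/4$.

Let $b_j=\min\{1,a^22^j\}$, so that $\pi_j\sqrt{b_j}=a2^{-j/2}/8$. Then
$$\frac{e\,2^{-j}\cdot3s}{\pi_j^2\epsilon/4}=\frac{768e}{6000}\,b_j\le\frac{b_j}{e}.$$
By (9), the probability of drawing level $j$ and failing is at most $\pi_j(b_j/e)^{k_j+1}$. For the early levels,
$$\sum_{j=1}^{J_0}\frac{\pi_jb_j^2}{e^2}\le\sum_{j=1}^{J_0}\frac{a^42^j}{8e^2}\le\frac{\delta}{4e^2}.$$
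Each level $J_0<j\le J$ has $2^{-j/2}<a^2/\sqrt\delta$. Also $a^2\le\rho\delta$ and $e^k\ge\rho^{3/2}$. Hence
$$\sum_{j=J_0+1}^{J}\pi_j\Big(\frac{b_j}{e}\Big)^{k+1}\le\frac{a}{8e^{k+1}}\sum_{j=J_0+1}^J2^{-j/2}\le\frac{a^3}{2e^{k+1}\sqrt\delta}\le\frac{\delta}{2e}.$$
These two sums total less than $\delta/4$. Adding $\delta/4$ for a bad $C$ and $\delta/2$ for level $J+1$ proves (a).

*Sample size.* Step 3 reads $O(R\ell/\gamma)$ rows, and each copy of $\eta$ reads $O(R/\gamma)$ rows. The expected number of copies is
$$\frac18\sum_{j=1}^Jk_j\max\{1,a2^{j/2}\}+\frac\delta2\,k2^J. \tag{10}$$
Write $\psi=k\gamma/\sqrt{\epsilon\delta v}$, and note that $2^J<2\gamma/(v\delta)\le2/\delta$. There are three contributions to (10).

- The levels with $a2^{j/2}\ge1$ contribute $O(ka2^{J/2})=O(\psi)$.
- The last term is at most $k\gamma/v\le\psi$, because $v\ge\epsilon\delta$.
- Levels with $a2^{j/2}<1$ occur only if $\gamma=v$, in which case $\psi=k\sqrt\rho$. They contribute at most $J_0+k(J-J_0)$, and $J_0=O(\ell)$. If $J>J_0$, then $2^{J_0+1}>\delta/a^4$, so $2^{J-J_0}<4a^4/\delta^2\le4\rho^2$. Thus $k(J-J_0)=O(\psi)$.

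The sample size is therefore $O(R\ell/\gamma+Rk/\sqrt{\epsilon\delta v})$, which is $O(R\Phi)$ by (3).

If the input is $v=\infty$, then $J=0$ and Step 5 never uses more than $k=O(\ell)$ copies. If $v=\epsilon$, then $\rho=1/\delta$ and $\Phi\asymp\ell/(\epsilon\sqrt\delta)$. □

**Theorem 6 (Runtime complexity-KRMT).** *The expected runtime of Algorithm 1 is*
$$O\Big(R^2\sum_nI_n+\ell R^4+\ell^2RP+R\Phi\,(R^2\log I+RP)\Big).$$

*Proof.* The preprocessing of Lemma 1 is done once. There are $O(\ell)$ pilot solutions, and their cost in Lemma 2 fits the bound because $\Phi\ge\ell$. The pairwise distances in Lemma 3 take $O(\ell^2RP)$ time. Every other row takes $O(R^2\log I)$ time to draw and $O(RP)$ time to use. The trimmed sums need only norms and linear-time selection. □

The time per row is of the same order as for exact leverage score sampling. It exceeds the $O(R^2)$ stated for KRVS by the factor $\log I$.

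#### 4.2.3 Optimality of the Sample Size

The lower bounds use $P=1$ and one family of designs. Let $X_m$ be the Khatri-Rao product of $N$ copies of $\mathrm{Id}_R\otimes\mathbf 1_m$, where $\mathbf 1_m$ is the all-ones column. For each $r\le R$ it has a *block* of $M=m^N$ rows equal to the $r$th unit vector, and all its other rows are zero. Thus $w_r^*$ is the mean of $y$ on block $r$, and
$$L(w)-L^*=M\|w-w^*\|^2,\qquad L^*\le\|y\|^2. \tag{11}$$

**Theorem 7 (Lower bound).** *Fix $N,R,\epsilon,\delta,v$, and let $m$ be sufficiently large. Every $(\epsilon,\delta,v)$-accurate estimator for $X_m$ has*
$$K=\Omega\Big(R\Big[\frac\ell\epsilon+\frac1v+\frac1{\sqrt{\epsilon\delta v}}\Big]\Big),$$
*and in particular $K=\Omega(R\Phi/\ell)$. If it is nonadaptive, then $K=\Omega(R\Phi)$.*

The idea is to place rare ones in a block of zeros. Unbiasedness forces the estimator to react strongly when it sees a one. Property (a) limits that reaction unless the sample rules out that ones are much rarer still.

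*Proof.* Choose a block $r$ in which the estimator, run on $y=0$, reads an expected number $\kappa\le K/R$ of entries. Under $\Pr_p$, let the entries of this block be independent Bernoulli($p$) variables with average $\bar y$, and let all other entries be zero. Write $Z=\hat w_r$. Let $\tau$ be the number of distinct entries read in the block, and $H$ the number of ones among them. For a fixed seed, the run agrees with the run on $y=0$ until it reads a one. In particular,
$$\Pr\nolimits_p[H\ge1]\le p\kappa. \tag{12}$$

*Step 1: $\kappa\ge\ell/(4\epsilon)$.* On $y=0$, the event $\{\hat w=0,\ \tau\le2\kappa\}$ has probability at least $1/2-\delta\ge1/4$. For $p=1-e^{-\epsilon}$, it follows that $\Pr_p[\hat w=0]\ge e^{-2\epsilon\kappa}/4$.

We have $L(0)=M\bar y$ and $L^*=M\bar y(1-\bar y)$, so the output $0$ fails whenever $\bar y>\epsilon/(1+\epsilon)$. Since $p>\epsilon/(1+\epsilon)$, this has probability at least $1-\delta$ for large $M$. Hence $e^{-2\epsilon\kappa}\le8\delta\le\sqrt\delta$, as claimed.

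If $v\ge2^{-12}\epsilon/\delta$, both asserted bounds are of order $R\ell/\epsilon$ and the proof is complete. Assume from now on that $p_0:=2^{12}v\delta<\epsilon$, and put $\gamma=\min\{\epsilon,v\}$.

*Step 2: $\kappa\ge1/(3v)$.* Take $M\ge1/(v\delta^4)$. For every $p\in[v\delta^3,\gamma]$,
$$\mathbb E_pZ=p,\qquad\mathbb E_pZ^2\le3vp,\qquad\Pr\nolimits_p[Z>4\sqrt{\epsilon p}]\le2\delta. \tag{13}$$
The first relation follows from (b). By (b), (c) and (11), $\mathbb E_pZ^2\le vp+p^2+p/M$, which gives the second. For the third, Chebyshev's inequality gives $\Pr_p[\bar y>2p]\le\delta$. When $\bar y\le2p$, a successful run has $Z\le2p+\sqrt{2\epsilon p}\le4\sqrt{\epsilon p}$.

By (c) at $y=0$, we have $Z=0$ almost surely on $\{H=0\}$. Cauchy–Schwarz with (12) and (13) at $p=\gamma$ gives $p^2\le3vp\cdot p\kappa$, as claimed.

Steps 1 and 2 prove both bounds if $\rho\le1$ or $\delta>2^{-24}$. Assume now that $\rho>1$ and $\delta\le2^{-24}$. Then $p_0\le\gamma$.

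*Step 3: the bound for adaptive estimators.* Let $p\in[p_0,\gamma]$ and $b=4\sqrt{\epsilon p}$. By (13) and Cauchy–Schwarz, $\mathbb E_p[Z;Z>b]\le\sqrt{6vp\delta}\le p/4$. Since $\sqrt{p_0/\epsilon}=64\delta\sqrt\rho$, we also have $b\delta\le p/4$. So for every event $\mathcal E$,
$$\mathbb E_p[Z;\mathcal E]\le\frac p2+b\int_\delta^1\Pr\nolimits_p[Z>bx,\ \mathcal E]\,dx. \tag{14}$$
Taking $p=p_0$ and the sure event gives
$$\int_\delta^1\Pr\nolimits_{p_0}[Z>bx]\,dx\ge8\delta\sqrt\rho. \tag{15}$$
The integrand is at most $p_0\kappa$ by (12), so $\kappa\ge2^{-9}/\sqrt{\epsilon\delta v}$. This proves the first assertion, and (3) gives the comparison with $R\Phi/\ell$.

*Step 4: the factor $\ln(2+\rho)$.* Assume now that the estimator is nonadaptive. The law of $\tau$ is then the same for all $p$, and given $\tau$, the count $H$ is Binomial($\tau,p$).

Let $p\in[p_0,\gamma]$ and $x\in[\delta,1)$. On the seed and the entries read, the likelihood ratio of $\Pr_p$ to $\Pr_{x^2p}$ is at most $x^{-2H}$. Applying (13) at $x^2p$ gives, for every integer $h\ge0$,
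$$\Pr\nolimits_p[Z>bx,\ H\le h]\le2\delta x^{-2h}. \tag{16}$$
Take $p=p_0$ and $h=\lfloor\ln(2+\rho)/(4\ln(1/x))\rfloor$. The right side of (16) is then at most $2\delta\sqrt{2+\rho}\le4\delta\sqrt\rho$. By Markov's inequality,
$$\Pr\nolimits_{p_0}[H>h]\le\frac{p_0\kappa}{h+1}\le\frac{4p_0\kappa\ln(1/x)}{\ln(2+\rho)}.$$
Insert both bounds in (15) and use $\int_0^1\ln(1/x)\,dx=1$. This yields
$$\kappa\ge2^{-12}\,\frac{\ln(2+\rho)}{\sqrt{\epsilon\delta v}}.$$

*Step 5: $\kappa=\Omega(\min\{1/(\epsilon\delta),\ell/v\})$.* By Step 1 we may assume $v\le\epsilon$. We may also assume $\kappa\le2^{-11}/(\epsilon\delta)$. For $p\in[p_0,v]$, (12), (14) and (16) give
$$\mathbb E_p[Z;H=1]\le\frac p2+b\int_0^\infty\min\{p\kappa,2\delta x^{-2}\}\,dx=\frac p2+8p\sqrt{2\epsilon\delta\kappa}\le\frac{3p}4 .$$
Thus $\mathbb E_p[Z;H\ge2]\ge p/4$. Cauchy–Schwarz and (13) imply
$$\frac{p}{48v}\le\Pr\nolimits_p[H\ge2]\le\mathbb E\min\{1,p^2\tau^2\}.$$
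Divide by $p^2$ and integrate over $[p_0,v]$. Since $\int_0^\infty\min\{p^{-2},\tau^2\}\,dp=2\tau$ and $\ln(v/p_0)\ge\ell/2$, we obtain $\kappa\ge\ell/(192v)$.

Steps 1, 2, 4 and 5 together give $\kappa=\Omega(\Phi)$. □

KRMT differs from the baselines in being nonlinear and in having a random sample size. Both features are necessary. Part 1 below is a form, for all linear estimators, of the obstruction that Musco et al. (2022) found for sampled least-squares.

**Proposition 8.** *The following hold for $X_m$ when $m$ is sufficiently large.*

1. *Suppose $\hat w=\Lambda y$, where the random matrix $\Lambda$ does not depend on $y$ and its nonzero columns index the entries read. If (a) holds, then $K\ge R/(256\epsilon\delta)$.*
2. *Let $\epsilon\le v<\infty$. If an $(\epsilon,\delta,v)$-accurate estimator, adaptive or not, never reads more than $K$ entries, then $K\ge R/(33^2v\delta)$.*

*Proof.* **Part 1.** Choose $r$ and $\kappa$ as in Theorem 7. Let $t_i$ be the entries of row $r$ of $\Lambda$ in the columns of block $r$. The indicator of this block has $L^*=0$, so (a) gives $\sum_it_i=1$ with probability at least $1-\delta$.

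Let $c_i$ be independent standard Cauchy variables and $h=1/(256\epsilon\delta^2)$. Put $y_i=c_i1_{\{|c_i|\le h\}}$ on the block and $y_i=0$ elsewhere. Then $\mathbb Ey_i=0$ and $\mathbb Ey_i^2\le2h/\pi$. For large $M$, with probability at least $1-\delta$, both $\|y\|^2\le Mh$ and $|\bar y|\le\sqrt{\epsilon h}$. Since $2\sqrt{\epsilon h}=1/(8\delta)$, (a) and (11) give
$$\Pr\Big[\Big|\sum_it_iy_i\Big|>\frac1{8\delta}\Big]\le2\delta.$$
Given $\Lambda$, the sum $\sum_it_ic_i$ is Cauchy with scale $\sum_i|t_i|$. Its absolute value therefore exceeds $1/(8\delta)$ with probability at least $4\delta(1-\delta)\ge3\delta$. The two sums differ with probability at most $\kappa/h$. Hence $\kappa\ge\delta h$.

**Part 2.** We may assume that $K$ is an integer and $K\le R/(v\delta)$. Step 1 above gives $K\ge1/\epsilon$. By adding unused reads, assume that exactly $K$ distinct entries inside the blocks are read.

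Draw independent uniform signs $\xi_1,\dots,\xi_R$. In each block $r$, let the entries independently equal $\xi_r$ with probability $p$ and $0$ otherwise. Entries outside the blocks are zero. The number $H$ of nonzero entries read is Binomial($K,p$). Given $H$, their positions in the reading order are uniform, so the conditional law of $(\xi,\hat w)$ does not depend on $p$.

Put $\alpha_h=\mathbb E[\langle\hat w,\xi\rangle\mid H=h]$. By (b),
$$\sum_h\binom Khp^h(1-p)^{K-h}\alpha_h=Rp\qquad\text{for all }p\in(0,1).$$
Comparing constant and linear coefficients gives $\alpha_1=R/K$. When $H=1$, only one sign is revealed, and the others contribute zero in expectation. With $Z=\|\hat w\|$, it follows that $\mathbb E[Z\mid H=1]\ge R/K$.

Let $p\in[\delta/K,1/K]$. For large $M$, with probability at least $1-\delta$, every block has at most $2pM$ nonzero entries. The argument for (13), summed over the blocks, gives
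$$\mathbb E_pZ^2\le3vRp,\qquad\Pr\nolimits_p[Z>4\sqrt{\epsilon Rp}]\le2\delta.$$
Also $\Pr_p[H=1]\ge Kp/e$. Put $b=4\sqrt{\epsilon R/K}$. Taking $p=1/K$ and then $p=x^2/K$ gives
$$\mathbb E[Z^2\mid H=1]\le\frac{3evR}{K},\qquad\Pr[Z>bx\mid H=1]\le\frac{2e\delta}{x^2}\quad(\sqrt\delta\le x\le1).$$
Integrate the tail up to $b$, and use Cauchy–Schwarz on $\{Z>b\}$:
$$\frac RK\le\mathbb E[Z\mid H=1]\le(1+2e)\,b\sqrt\delta+e\sqrt{\frac{6v\delta R}{K}}\le33\sqrt{\frac{v\delta R}{K}}.\qquad\square$$

## 5 KRMT based Fast CP Decomposition

### 5.1 Algorithm for CP decomposition

Problem (1) has $N-1$ factors and $P$ right-hand sides, so Algorithm 1 applies to it directly. All $P$ columns share the same sampled rows.

---

**Algorithm 2: KRMT based CP decomposition (CP-KRMT)**

**Data:** Tensor $\mathcal T$, initial factors, number of sweeps $S$, parameters $\epsilon$, $v$ and $\beta\in(0,1/64]$.

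**Result:** Factors $A^{(1)},\dots,A^{(N)}$.

1. Set $\delta=\beta/(NS)$.
2. In each of $S$ sweeps, for $n=1,\dots,N$, apply Algorithm 1 to (1) with fresh randomness and set $A^{(n)}=\hat W^{\mathrm T}$. If the design matrix is zero, use $\hat W=0$.

---

### 5.2 Accuracy and Runtime Complexity of CP-KRMT

**Theorem 9.** *Given the current factors, each update of Algorithm 2 is an unbiased estimate of the minimum-norm ALS update, and its expected loss is at most $1+v$ times the minimum of (1) when $v<\infty$. With probability at least $1-\beta$, all $NS$ updates have loss at most $1+\epsilon$ times their respective minima. Each update reads $O(R\Phi)$ fibers in expectation and takes expected time*
$$O\big(NPR^2+\ell R^4+\ell^2RP+R\Phi\,(NR^2\log P+RP)\big).$$

*Proof.* Given the earlier updates, (1) is a fixed regression problem. Theorems 4 and 6 apply to it with no assumption on rank or conditioning. Each update fails with conditional probability at most $\beta/(NS)$, and a union bound finishes the proof. □

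For $v=\infty$, an update reads $O(R\log(NS/\beta)/\epsilon)$ fibers. The same union bound, applied to Theorem 10 of Anonymous (n.d.), calls for at least $R^{N-1}NS/(\epsilon\beta)$ fibers. As in that paper, the guarantee concerns the ALS updates and not global optimality of the decomposition.

## 6 Conclusion

The two guarantees of KRVS can be met with $O(R\log(1/\delta)/\epsilon)$ rows, and no estimator can use fewer in the worst case. When the expected loss is also constrained, the optimal nonadaptive sample size is $\Theta(R\Phi)$. For expected relative loss $1+\epsilon$, this is $\Theta(R\log(1/\delta)/(\epsilon\sqrt\delta))$.

The results are theoretical: the constants have not been optimized, and no experiments are reported. For finite $v$, a gap of at most $O(\log(1/\delta))$ remains for estimators that choose rows adaptively.

## References

Anonymous. Scalable and accurate CP decomposition using Khatri-Rao volume sampling. Manuscript under review, n.d.

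J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6), 2012.

V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Buluç, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. *NeurIPS*, 2023.

J. H. Blanchet, P. W. Glynn, and Y. Pei. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.

X. Chen and E. Price. Active regression via linear-sample sparsification. *COLT*, 2019.

D. Cheng, R. Peng, Y. Liu, and I. Perros. SPALS: Fast alternating least squares via implicit leverage scores sampling. *NeurIPS*, 2016.

A. Chkifa and M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435, 2023.

M. Dereziński, M. K. Warmuth, and D. Hsu. Leveraged volume sampling for linear regression. *NeurIPS*, 2018.

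M. Dereziński, M. K. Warmuth, and D. Hsu. Unbiased estimators for random design regression. *Journal of Machine Learning Research*, 23(167), 2022.

D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research*, 17, 2016.

G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, and J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.

T. G. Kolda and B. W. Bader. Tensor decompositions and applications. *SIAM Review*, 51(3), 2009.

B. W. Larsen and T. G. Kolda. Practical leverage-based sampling for low-rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 43(3), 2022.

G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. arXiv:1906.04280, 2019.

O. A. Malik. More efficient sampling for tensor decomposition with worst-case guarantees. *ICML*, 2022.

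D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17(4), 2011.

C. Musco, C. Musco, D. P. Woodruff, and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022. arXiv:2111.04888.

Y. Nakatsukasa. Approximate and integrate: Variance reduction in Monte Carlo integration via function approximation. arXiv:1806.05492, 2018.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.
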